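# The residual bootstrap for Markovian time series models: Central limit theory under a sharp mixing condition

Claude

*Autonomous unpublished manuscript*

The residual bootstrap drives a fitted Markov model with innovations from a discrete distribution, so the resampled process is in general not mixing. Its theory has therefore relied on smoothing the residuals or on continuity and contraction properties of the model. We show that none of these is needed. For a Harris ergodic model with summable $\beta$-mixing coefficients and a merely measurable update function, the bootstrap reproduces the central limit theorem for every square integrable function that obeys one. It does so uniformly over classes with a finite uniform entropy integral. Summability is sharp: without it, even the bootstrap law of large numbers can fail. Parameters may be estimated, and the mixing condition is then required only at the true value. As an application, we justify a Kolmogorov–Smirnov test of the transition distribution for general nonlinear models.

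## 1. Introduction

Much of nonlinear time series analysis concerns recursions

$$X_t=G(\mathbb X_{t-1},\theta,\varepsilon_t),\qquad \mathbb X_{t-1}=(X_{t-1},\ldots,X_{t-p})', \tag{1.1}$$

with a known function $G$, an unknown parameter $\theta$ and i.i.d. innovations of unknown distribution $F$. The natural way to resample such a series is to run the fitted recursion with innovations drawn at random from the residuals. This *residual bootstrap* has no tuning parameter, and its samples obey the model, as a test of fit requires.

Its theory meets a basic obstacle. Given the data, the bootstrap chain reaches only finitely many states in any number of steps. As a rule it satisfies no minorization condition, and it need not be strongly mixing; see Andrews (1984).

Two remedies are in use. One is to smooth the residual distribution, as in Franke, Kreiss, Mammen and Neumann (2002) and Wu and Politis (2023). The other is to replace mixing by the weak dependence notions of Doukhan and Louhichi (1999) and Bickel and Bühlmann (1999). For discrete innovations, these are verified through a contraction property of the model; see Doukhan and Neumann (2008). Neumann and Paparoditis (2008) took the second route for a Kolmogorov–Smirnov test of (1.1). They formulated the test for general $G$, but justified it only for AR and ARCH models, each by its own argument.

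Leucht and Neumann (2013) avoid dependence rates for degenerate statistics with a martingale structure, under continuity assumptions. Regenerative block bootstraps apply to Harris chains (Bertail and Clémençon (2006), Ciołek (2016)), but they resample stretches of the observed path and do not impose the model.

This leaves open whether the usual ergodicity properties of the *observed* process make the ordinary residual bootstrap valid. We prove that they do, and we find the exact rate that is needed. The proof rests on three observations.

First, a positive fraction of the bootstrap draws use a residual that is drawn nowhere else. If we do not condition on the data, these are fresh draws from $F$. The bootstrap chain can regenerate at such times.

Second, the resulting regeneration cycles are dependent, because they share the other residuals, but they are exactly exchangeable. Limit theorems for random permutations can therefore replace mixing. A cycle of length $\tau$ contains the same residual twice with probability of order $\tau^2/n$. The number of such cycles stays bounded precisely when $\mathrm E\tau^2<\infty$, which explains the threshold.

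Third, a positive fraction of the residuals is never drawn. The corresponding observations randomize the parameter estimator, and this allows us to treat the estimator as if it were deterministic.

The regeneration construction is that of Athreya and Ney (1978) and Nummelin (1978). Exchangeable cycles occur, in another context, in Diaconis and Freedman (1980). Proving conditional limit theorems through independent copies goes back to Hoeffding (1952).

Section 2 lists our assumptions. The main results are in Section 3, and Section 4 treats the test. Section 5 proves a central limit theorem for triangular schemes, from which everything else is derived in Section 6.

## 2. Assumptions and examples of processes

### 2.1. General recursions

Let $(Z_t)$ be a stationary Markov chain with

$$Z_t=\Phi(Z_{t-1},\varepsilon_t). \tag{2.1}$$

The states and the i.i.d. innovations $\varepsilon_t\sim F$ lie in Polish spaces, and $\Phi$ is Borel measurable. Write $P$ for the transition kernel and $\pi$ for the stationary law.

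(A) $\|P^k(z,\cdot)-\pi\|_{TV}\to0$ for every $z$, and the coefficients $\beta_k=\int\|P^k(z,\cdot)-\pi\|_{TV}\,\pi(\mathrm dz)$ are summable.

The first requirement is Harris ergodicity. Put $\mathbb P_nf=n^{-1}\sum_{t=1}^nf(Z_t)$ and $\mathbb G_n=\sqrt n(\mathbb P_n-\pi)$. Let $\mathcal C$ be the set of real Borel functions $f$ with $\pi f^2<\infty$ for which $\mathbb G_nf$ has a limit law $\mathcal N(0,\sigma^2(f))$. By Ibragimov (1962), $\mathcal C$ contains all bounded functions. If $\beta_k$ decays geometrically, it contains every $f$ with $\pi|f|^{2+\epsilon}<\infty$ for some $\epsilon>0$.

A pointwise measurable class $\mathcal F$ is called *admissible* if it has an envelope $H\ge1$ in $\mathcal C$ and

$$\int_0^1\sup_\lambda\sqrt{\log N(u\|H\|_{L^2(\lambda)},\mathcal F,L^2(\lambda))}\,\mathrm du<\infty, \tag{2.2}$$

where $\lambda$ ranges over finitely supported probability measures. Bounded VC-subgraph classes satisfy (2.2).

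### 2.2. Models with unknown parameters

In (1.1), let $G(x,\theta,\cdot)$ be an increasing bijection of $\mathbb R$ with inverse $w(x,\cdot,\theta)$, and let $\theta_0$ be the true parameter. We take $Z_t=(\mathbb X_{t-1},X_t)$; functions of longer stretches are covered by increasing $p$. To allow centering and rescaling, define residuals by

$$e_t(\eta)=\{w(\mathbb X_{t-1},X_t,\theta)-c_1\}/c_2,\qquad \eta=(\theta,c_1,c_2),\quad \eta_0=(\theta_0,0,1).$$

If $c_1$ or $c_2$ is not estimated, it is fixed at its true value and dropped from $\eta$. Let $d$ be the dimension of $\eta$.

(B1) For $\theta$ near $\theta_0$, the function $G$ is bounded on bounded sets and there are transition densities $q_\theta(y\mid x)$. On compact sets, $q_{\theta_0}$ is bounded away from $0$ and $\infty$, and $q_\theta\to q_{\theta_0}$ uniformly as $\theta\to\theta_0$.

(B2) Let $\eta_n=\eta_0+O(n^{-1/2})$ be deterministic. For each starting value, the law of $(X_1,\ldots,X_n)$ under $\theta_n$ is contiguous to that under $\theta_0$. The law of $(e_t(\eta_n))_{t\le n}$ under $\theta_0$ is contiguous to $F^{\otimes n}$.

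(B3) $\widehat\eta=\eta_0+O_P(n^{-1/2})$, and one of the following holds.

- (a) $\sqrt n\,\widehat\eta\in\mathbb Z^d$.
- (b) With probability tending to one, $\sum_t\psi(Z_t,\widehat\eta)=0$. Here $\psi$ is $\mathbb R^d$-valued and Lipschitz in $\eta$ near $\eta_0$, with a $\pi$-integrable Lipschitz constant $L(z)$. For $x\in\mathbb R^r$, let $\Psi(x,\eta)$ be the sum of $\psi(\cdot,\eta)$ over the $r-p$ states contained in the string $x$. For some $r$ and $x^0$, the function $\Psi$ is $C^1$ near $(x^0,\eta_0)$, and its derivative there with respect to $(x_{p+1},\ldots,x_{r-p})$ has rank $d$.

Case (a) is Le Cam's discretization. Case (b) covers undiscretized estimators. Its rank condition says that, at one configuration, small changes of the data move the estimating equations in all directions.

### 2.3. Examples

Consider $X_t=a_\theta(\mathbb X_{t-1})+s_\theta(\mathbb X_{t-1})\varepsilon_t$, where $F$ has a positive continuous density. Condition (B1) holds if $a_\theta$, $s_\theta$ and $1/s_\theta$ are locally bounded and continuous in $\theta$, locally uniformly in $x$. Condition (B2) follows from local asymptotic normality. This requires finite Fisher information and smoothness in $\theta$, but no smoothness in $x$; see Drost, Klaassen and Werker (1997).

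In particular, $a_\theta=\theta'a$ is allowed for any locally bounded $a\in L^2(\pi)$. This includes threshold autoregressions with known thresholds, and noncontractive models such as $X_t=\theta\sin X_{t-1}+\varepsilon_t$ with large $\theta$.

Geometric ergodicity is not required. For $\theta>0$, the model $X_t=X_{t-1}-\theta\tanh X_{t-1}+\varepsilon_t$ satisfies (A) whenever the innovations have mean zero and finite variance, as the drift functions $|x|$ and $x^2$ show.

## 3. Bootstrap approximations

### 3.1. The bootstrap procedure

Fix any starting state $Z_0^*=z_0$. Let $I_1,I_2,\ldots$ be uniform on $\{1,\ldots,n\}$, independent of each other and of the data. In the settings of Sections 2.1 and 2.2, respectively, put

$$Z_t^*=\Phi(Z_{t-1}^*,\varepsilon_{I_t}),\qquad\qquad X_t^*=G(\mathbb X_{t-1}^*,\widehat\theta,e_{I_t}(\widehat\eta)). \tag{3.1}$$

Let $\mathbb P_n^*$ be the empirical measure of $Z_1^*,\ldots,Z_n^*$, and let

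$$\mathbb G_n^*f=\sqrt n\,\{\mathbb P_n^*f-\operatorname{med}^*\mathbb P_n^*f\},$$

where $\operatorname{med}^*$ is the lower median given the data. We center at the median because (A) does not control moments of the excursion that follows a repeated draw.

We write $\mathbb G_n^*\xrightarrow{d^*}\mathbb G$ for weak convergence in $\ell^\infty(\mathcal F)$ given the data, in outer probability, as in van der Vaart and Wellner (1996), Section 3.6. The symbol $o_P$ refers to the joint law of the data and the resampling.

### 3.2. Bootstrap validity

**Theorem 3.1.** *Suppose that* (A) *holds. Let $\mathcal F$ be a finite subset of $\mathcal C$ or an admissible class. There is then a tight centered Gaussian process $\mathbb G$ such that, for the first scheme in* (3.1),

$$\mathbb G_n\xrightarrow{d}\mathbb G,\qquad \mathbb G_n^*\xrightarrow{d^*}\mathbb G,\qquad \sup_{f\in\mathcal F}|\mathbb P_n^*f-\pi f|\xrightarrow{P}0. \tag{3.2}$$

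The hypothesis concerns only the kernel $P$. It does not matter which $\Phi$ represents this kernel, although different representations give different bootstrap chains.

For a Harris ergodic chain with a recurrent state, summability of $\beta_k$ amounts to a finite variance of the return time. No weaker condition on the return time suffices.

**Theorem 3.2.** *Let $\tau$ be any aperiodic positive integer-valued random variable with $\mathrm E\tau<\infty=\mathrm E\tau^2$. There is a Harris ergodic model* (2.1) *with uniform innovations, and a state $z_0$ with return time distributed as $\tau$, such that:*

(i) *$\mathbb P_n^*(B)\xrightarrow{P}1$ for some set $B$ with $\pi(B)=0$;*

(ii) *$\mathbb G_n^*f\xrightarrow{P}0$ for some bounded $f\in\mathcal C$ with $\sigma^2(f)>0$.*

The next result covers the procedure used in practice. It assumes no stability of the model at parameters other than $\theta_0$.

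**Theorem 3.3.** *Suppose that* (A) *holds at $\theta_0$ and that* (B1)–(B3) *hold. Then* (3.2) *is true for the second scheme in* (3.1) *and every admissible class with a locally bounded envelope.*

## 4. The test statistic and its bootstrap approximation

Let $\widetilde F$ be the empirical distribution function of the $w(\mathbb X_{t-1},X_t,\widehat\theta)$. The statistic of Neumann and Paparoditis (2008) is $S_n=\sup_{x,y}|U_n(x,y)|$, where

$$U_n(x,y)=\frac1{\sqrt n}\sum_{t=1}^nI(\mathbb X_{t-1}\preceq x)\big[I(X_t\le y)-\widetilde F(w(\mathbb X_{t-1},y,\widehat\theta))\big]$$

and $\preceq$ is the coordinatewise order. Let $\widehat\theta^*$, $U_n^*$ and $S_n^*$ be computed in the same way from the bootstrap sample, and let $t^*_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $S_n^*$.

Put $F_\theta(y\mid x)=F(w(x,y,\theta))$, and let $\Theta_0$ be a small closed ball centered at $\theta_0$.

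(C1) $F$ has a positive continuous density with $|u|F'(u)\to0$ as $|u|\to\infty$. For each $x$, the $\theta$-derivative $\dot F_\theta(y\mid x)$ is continuous on $\Theta_0\times[-\infty,\infty]$. Its norm is at most $H(x)$, for a locally bounded $H\ge1$ in $\mathcal C$.

(C2) Let $\mathcal V$ consist of the constants and the functions $v_{\vartheta,u}=G(\cdot,\vartheta,u)$, with $\vartheta\in\Theta_0$ and $u\in\mathbb R$. Both $\mathcal V$ and $\{w(\cdot,v(\cdot),\theta):v\in\mathcal V,\theta\in\Theta_0\}$ are VC-subgraph classes, and the classes formed from them in Section 6 are pointwise measurable.

(C3) There is a coordinatewise admissible class $\{l_\theta:\theta\in\Theta_0\}$ with a locally bounded envelope, pointwise continuous at $\theta_0$ and with $\pi l_{\theta_0}=0$, such that
$$\widehat\theta-\theta_0=\mathbb P_nl_{\theta_0}+o_P(n^{-1/2}),\qquad \widehat\theta^*-\widehat\theta=\mathbb P_n^*l_{\widehat\theta}+o_P(n^{-1/2}).$$
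Given the data, the $l_{\widehat\theta}(Z_t^*)$ are martingale differences. With probability tending to one, the average of their conditional second moments is below a fixed constant.

Condition (C2) holds if $a_\theta$ and either $s_\theta$ or $s_\theta^2$ are linear in $\theta$. Expansions as in (C3) are also assumed by Neumann and Paparoditis (2008). For least squares in $X_t=\theta'a(\mathbb X_{t-1})+\varepsilon_t$ with centered residuals, the bootstrap part reduces to $\mathbb P_n^*aa'\to\pi aa'$. Theorem 3.3 supplies this when $1+|a|^2\in\mathcal C$.

**Theorem 4.1.** *Under* (A), (B1)–(B3) *and* (C1)–(C3), *there is a tight centered Gaussian process $U$ with $U_n\xrightarrow{d}U$ and $U_n^*\xrightarrow{d^*}U$. If $U\not\equiv0$, then $P(S_n>t^*_{1-\alpha})\to\alpha$ for every $\alpha\in(0,1)$.*

The critical value then has the same limit under contiguous alternatives. We do not study the bootstrap under fixed alternatives.

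## 5. A central limit theorem

Let $\Phi$ and $\mathcal F$ be as in Theorem 3.1. Let $\Phi_n$ be further update functions, with kernels $P_n$ under the same innovation law. Suppose that

$$P^m(z,\cdot)\ge\delta\nu,\qquad P_n^m(z,\cdot)\ge\delta\nu\qquad(z\in C) \tag{5.1}$$

for some $m\ge1$, some $\delta\in(0,1)$, a probability measure $\nu$ and a set $C$ with $\pi(C)>0$. Such a minorization always exists for $P$ alone; see Meyn and Tweedie (1993), Chapter 5. Below, $c$ denotes a generic constant.

We run the $n$th chain in stages of $m$ steps. Each stage reads one *letter* and has its own independent draw $y\sim\nu$. There are two kinds of letters.

- A *public* letter is an $m$-tuple of innovations, which are fed into $\Phi_n$.
- A *private* letter is a uniform variable $u$ on $[0,1]$. If the current state lies in $C$ and $u\le\delta$, the chain *regenerates*: the stage ends at $y$, and $u/\delta$ generates the intermediate states from their conditional law given the endpoints. Otherwise, $u$ generates the stage from the remaining part of the $m$-step law.

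A private stage thus has exactly the law of $m$ steps of $P_n$.

A *word* consists of a starting point and the letters read from there, up to and including the first regeneration. The word and the final draw $y$ determine a *piece* $\Gamma$, the string of states from the starting point up to but excluding $y$. Let $\ell(\Gamma)$ be its length and $\widetilde f(\Gamma)=\sum_{z\in\Gamma}f(z)$. The *size* of a piece is $R=\widetilde H$ in the admissible case, and $R=\ell+\max_f|\widetilde f|$ in the finite case.

Put $\kappa=e^{-16m}/4$. Letters are *ideal* if they are i.i.d., private with probability $\kappa$, and otherwise distributed as $F^{\otimes m}$. They generate the usual split chain with minorization constant $\kappa\delta$.

Let $Q$ be the law of the successive ideal pieces of $\Phi$, started from $\nu$. These pieces are stationary and one-dependent, with $\mu:=Q\ell<\infty$ and $Q\widetilde f=\mu\,\pi f$; see Meyn and Tweedie (1993), Section 17.3. Bednorz, Łatuszyński and Latała (2008) proved that $f\in L^2(\pi)$ belongs to $\mathcal C$ if and only if $\widetilde f-\ell\,\pi f\in L^2(Q)$. In that case,

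$$\sigma^2(f)=V(\widetilde f-\ell\,\pi f)/\mu,\qquad V(\varphi)=\operatorname{var}_Q\varphi(\Gamma_1)+2\operatorname{cov}_Q(\varphi(\Gamma_1),\varphi(\Gamma_2)). \tag{5.2}$$

Apply their criterion to the indicator of $C$ and the $m$-skeleton. The number of skeleton visits to $C$ in one piece is geometric, so $Q\ell^2<\infty$. Hence $QR^2<\infty$. The same holds for any smaller positive $\kappa$.

In the admissible case,
$$(\widetilde f-\widetilde g)^2\le\widetilde H\sum_{z\in\Gamma}(f-g)^2(z)/H(z),$$
with equality if $f-g=H$. Therefore $\{\widetilde f\}$ inherits (2.2) with envelope $R$; compare Levental (1988) and Bertail and Portier (2019). In either case, $\mathcal F$ is totally bounded for $\rho(f,g)=\|\widetilde f-\widetilde g\|_{L^2(Q)}$.

We impose three conditions on the ideal pieces of $\Phi_n$, writing $\mathrm E_n^\circ$ for expectation under their law.

(T1) For each $k$, the law of the first $k$ pieces started from $\nu$ converges in total variation to their law under $Q$.

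(T2) $\lim_{M\to\infty}\limsup_n\mathrm E_n^\circ[R^2\wedge n;\,R>M]=0$.

(T3) The size of the piece started at $z_0$ is tight. For fixed $i<j$, so is the size $R^{ij}$ of the piece started from $\nu$ when the innovation of step $j$ is overwritten by that of step $i$, provided both steps are public.

Let $N=4\lceil n/m\rceil$. Let $\mathbf I$ be an array with two rows of $N$ cells, each holding an $m$-tuple of indices. All indices are independent and uniform on $\{1,\ldots,n\}$. Each row defines a bootstrap path from $z_0$, driven by $\Phi_n$ and the innovations $\varepsilon=(\varepsilon_1,\ldots,\varepsilon_n)\sim F^{\otimes n}$. Let $\mathbb P_n^{*1}$ and $\mathbb P_n^{*2}$ be the empirical measures of their first $n$ states, and put

$$D_n=\sqrt n(\mathbb P_n^{*1}-\mathbb P_n^{*2}).$$

Let $\mathbb G$ be the centered Gaussian process with variances (5.2) on the linear span of $\mathcal F$.

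**Theorem 5.1.** *There is a constant $c_0=c_0(m)>0$ with the following property. Let $J$ take at most $e^{c_0n}$ values, and let its law given $\mathbf I$ depend only on the set of indices occurring in $\mathbf I$. Let $(\mathbf I,J)$ be independent of $\varepsilon$. Under* (T1)–(T3):

(a) *$\mathrm E[g(D_n)\mid\varepsilon,J]\xrightarrow{P}\mathrm Eg(\sqrt2\,\mathbb G)$ for every bounded continuous function $g$ of finitely many coordinates;*

(b) *$D_n$ is asymptotically $\rho$-equicontinuous in probability;*

(c) *$\sup_{f\in\mathcal F}|\mathbb P_n^{*1}f-\pi f|\xrightarrow{P}0$.*

The variable $J$ is needed only for Theorem 3.3. We first record a standard maximal inequality.

**Lemma 5.1.** *Let $x_1,\ldots,x_k$ lie in a seminormed space and have mean $\bar x$. For a uniform permutation $\sigma$, put $T_j=\sum_{i\le j}(x_{\sigma(i)}-\bar x)$. If $\chi_i$ are independent random signs, then*
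$$\mathrm E\max_j\|T_j\|^2\le128\,\mathrm E\Big\|\sum_i\chi_ix_i\Big\|^2.$$

**Proof.** Let $h=\lfloor k/2\rfloor$. Since $T_j/(k-j)$ is a martingale, Doob's inequality and time reversal bound the left side by $32\,\mathrm E\|T_h\|^2$. Given $\sigma(1),\ldots,\sigma(h)$, the sum $\sum_{i\le h}(x_{\sigma(i)}-x_{\sigma(h+i)})$ has mean $kT_h/(k-h)$. Its law is unchanged if its terms are multiplied by random signs. Jensen's inequality now gives $\mathrm E\|T_h\|^2\le4\,\mathrm E\|\sum_i\chi_ix_i\|^2$. □

**Proof of Theorem 5.1.** (i) *Introducing private letters.* Let $\mathbf I'$ be a conditionally independent copy of $\mathbf I$ given $J$, and let $D_n'$ be the corresponding process. Let $\mathcal G$ be generated by $\mathbf I'$ and the innovations with indices in $\mathbf I'$. For (a), it suffices to prove

$$\mathrm E[g(D_n)\mid\mathcal G]\xrightarrow{P}\mathrm Eg(\sqrt2\,\mathbb G). \tag{5.3}$$

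Indeed, if $g$ is centered so that the right side vanishes, then
$$\mathrm E\{\mathrm E[g(D_n)\mid\varepsilon,J]^2\}=\mathrm E[g(D_n)g(D_n')]\to0.$$

Call an entry of $\mathbf I$ *lonely* if each of its $m$ indices occurs exactly once in $\mathbf I$ and $\mathbf I'$ together. Let $A$ be the event that the fraction of lonely entries is below $2\kappa$. For independent arrays, the expected fraction tends to $4\kappa$. The bounded differences inequality then bounds the probability of $A$ by $e^{-4c_0n}$, for some $c_0(m)>0$ and large $n$. For our arrays, it follows that
$$P(A,J=j)\le\min\{P(J=j),\,e^{-4c_0n}/P(J=j)\}\le e^{-2c_0n}.$$
Thus $P(A)\le e^{-c_0n}$.

Independently of everything else, mark each of the $2N$ cells with probability $\kappa$. Rearrange the entries of $\mathbf I$ by a permutation chosen uniformly among those that place lonely entries in all marked cells. If there is no such permutation, an event of probability $o(1)$, choose among all permutations. Averaged over the marks, the permutation is uniform. Since the entries are exchangeable given $(\mathbf I',J)$, the law of $(\mathbf I,\mathbf I',J)$ is unchanged. From now on, $\mathbf I$ is the rearranged array.

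Give each unmarked cell the public letter determined by its indices, and each marked cell a fresh private letter. Condition on the indices, the marks and all innovations not used in marked cells. When the marked entries are lonely, their innovations are i.i.d. with law $F$ and are used nowhere else. Hence the letters generate two paths with the same conditional law as the bootstrap paths. We may therefore work with these paths, jointly with $\mathcal G$. By symmetry, *the $2N$ letters are exchangeable given $\mathcal G$*.

Except on an event of exponentially small probability, at least $N$ cells are unmarked. Given the marks, the unmarked entries are exchangeable. The total number of coincidences among the indices is independent of the marks and has mean $O(n)$, with mean $O(1)$ for coincidences within cells. Thus, outside the exceptional event,

$$P(\text{two given public steps have the same index}\mid\text{marks})\le c/n. \tag{5.4}$$

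In particular, any fixed number of letters is ideal up to $o(1)$ in total variation.

(ii) *Repeated draws within a piece.* Let $b_n=\lfloor\sqrt n\rfloor$. For each of the first $N-b_n$ cells of a row, define a *trial piece*. It starts at the $\nu$-draw of that cell and is driven by the next $b_n$ letters. If these produce no regeneration, set $R=\ell=\infty$. All trial pieces have the same law. We claim that

$$\lim_{M\to\infty}\limsup_n\mathrm E[R^2\wedge n;\,R>M]=0. \tag{5.5}$$

Among these $b_n$ letters, call a public step a *repeat* if its index occurred at an earlier public step. Replace the innovation at every repeat by a fresh draw from $F$. The resulting letters are ideal and, given the marks, independent of $\mathbf I$. Let $\tau^\circ$ be the number of letters in the resulting ideal word, continued with further ideal letters if necessary.

The two constructions agree unless a repeat occurs in the first $\tau^\circ\wedge b_n$ letters. By (5.4), the probability that this happens and $\tau^\circ>L$ is at most
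$$cn^{-1}\mathrm E_n^\circ[R^2\wedge n;\,R>L]+o(n^{-1}).$$

In the remaining case, there is a repeat in the first $L$ letters. Let $M\ge L$. The event $\{R>M\}$ is decided by the first $M$ letters and the $\nu$-draws. These letters contain two repeats with probability $O(n^{-2})$, because the indices in $\mathbf I$ are i.i.d. If they contain exactly one, they equal the ideal letters with step $j$ overwritten by step $i$, for some $i<j\le mL$. Using (5.4) again, we obtain

$$\begin{aligned}\mathrm E[R^2\wedge n;R>M]\le{}&\mathrm E_n^\circ[R^2\wedge n;R>M]+c\,\mathrm E_n^\circ[R^2\wedge n;R>L]\\&+c\sum_{i<j\le mL}P(R^{ij}>M)+o(1).\end{aligned}$$

Let $n$, $M$ and $L$ tend to infinity in this order. Conditions (T2) and (T3) give (5.5).

There are $O(n)$ trial pieces. A union bound and Markov's inequality yield

$$\max R=o_P(\sqrt n),\qquad \lim_{M\to\infty}\limsup_nP\Big(\frac1n\sum R^2I(R>M)>\epsilon\Big)=0 \tag{5.6}$$

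for all $\epsilon>0$, the maximum and sum being taken over the trial pieces. With probability tending to one, these include every actual piece that follows a regeneration in the first $N-b_n$ cells. The two initial pieces have size $O_P(1)$ by (T3).

(iii) *Exchangeability of the words.* Let $K$ be the largest integer for which the initial words and the next $K$ words of both rows have, in total, at most $N-b_n$ letters. Put $K=0$ if there is none. By (5.6), $K\to\infty$ in probability, and these $2K$ words contain $N-o_P(n)$ letters.

*Given $\mathcal G$ and $K$, the $2K$ words are exchangeable.* To see this, fix $k$ and the lengths of the initial words and of the $2k$ words, with total $\Lambda\le N-b_n$. Whether a starting point and a block of letters form a word is decided by them alone. Whether $K=k$ is then decided by the next starting point and the next $N-b_n-\Lambda$ letters in each row. However the $2k$ words are permuted, each row has room for its words and for these further letters. A permutation of the words is therefore realized by a permutation of the letters together with a separate permutation of the $\nu$-draws. Both preserve the law given $\mathcal G$. Summing over the lengths proves the claim.

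List the words as $W_1,\ldots,W_{2K}$, first row first. For $i<2K$, let $\Gamma_i$ be the piece determined by $W_i$ and the starting point of $W_{i+1}$. These are the actual pieces, except for $\Gamma_K$. By exchangeability, $R(\Gamma_K)=O_P(1)$, so (5.6) holds for $(\Gamma_i)$.

Let $\varphi$ be a function of $l$ consecutive pieces, bounded by a constant times the sum of their squared sizes. Let $i$ run through a fixed arithmetic progression with difference greater than $l$. Then

$$\operatorname{average}_i\ \varphi(\Gamma_{i+1},\ldots,\Gamma_{i+l})\xrightarrow{P}Q\varphi. \tag{5.7}$$

Indeed, (5.6) allows us to multiply $\varphi$ by the indicator that all sizes are at most $M$, which makes it bounded. The terms depend on disjoint sets of words and so are exchangeable given $K$. By Jensen's inequality, the expected deviation of their average is at most that of the average of the first $j$ terms, plus $o(1)$. By (5.4), (T1) and (T3), the latter converges to its value for $j$ i.i.d. terms, which is small for large $j$.

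The same argument applies to suprema. Thus (5.7) is uniform over the Glivenko–Cantelli classes $\{\widetilde f\}$ and $\{(\widetilde f-\widetilde g)^2\}$. Taking $\varphi=\ell$ gives $K/n\to2/\mu$ in probability.

(iv) *Partial sums over pieces.* Let $\bar\varphi$ be the average of $\varphi(\Gamma_i)$ over $i<2K$. Put
$$\Sigma_j(\varphi)=\sum_{i\le j}\{\varphi(\Gamma_i)-\bar\varphi\},\qquad \Sigma_{2K}=0.$$
Let $\varphi$ be a linear combination of $\ell$ and the $\widetilde f$, and let $B^\circ$ be a Brownian bridge. We claim that, given $\mathcal G$ and in probability,

$$\big((2K)^{-1/2}\Sigma_{\lfloor2Ks\rfloor}(\varphi)\big)_{s\in[0,1]}\xrightarrow{d}\sqrt{V(\varphi)}\,B^\circ. \tag{5.8}$$

Fix $l$. Cut the pieces into groups of $l$, separated by single pieces. The sums over the groups are exchangeable given $(\mathcal G,K)$, and so are the values at the separating pieces. In each family, the empirical variance converges by (5.7), and the largest member is $o_P(\sqrt n)$ by (5.6).

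We use Billingsley (1968), Theorem 24.1: if real numbers have sum zero, sum of squares one and maximum modulus tending to zero, their partial sums in random order converge to $B^\circ$. Apply this to each family, given $\mathcal G$, $K$ and its unordered values. If the limiting variance is zero, use Lemma 5.1 instead. The two centered partial sum processes, divided by $\sqrt{2K}$, converge to bridges with variance factors
$$\frac1{l+1}\operatorname{var}_Q\sum_{i\le l}\varphi(\Gamma_i)\qquad\text{and}\qquad\frac1{l+1}\operatorname{var}_Q\varphi(\Gamma_1).$$
Before normalization, their sum differs from $\Sigma_j(\varphi)$ by $O(l\max R)$. As $l\to\infty$, the two factors tend to $V(\varphi)$ and $0$. This proves (5.8).

Next, apply Lemma 5.1 to the odd and even pieces separately, with the supremum over $\{\widetilde f-\widetilde g:\rho(f,g)<\gamma\}$ as seminorm. By (5.7), this class has empirical $L^2$-radius at most $\gamma+o_P(1)$, and the empirical second moment of $R$ converges. Dudley's entropy bound for Rademacher sums and (2.2) give, for all $\epsilon>0$,

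$$\lim_{\gamma\to0}\limsup_nP\Big(\max_j\sup_{\rho(f,g)<\gamma}|\Sigma_j(\widetilde f-\widetilde g)|>\epsilon\sqrt n\Big)=0. \tag{5.9}$$

(v) *Return to the original time scale.* Let $j_1$ and $j_2$ be the numbers of noninitial pieces completed by time $n$ in the two rows. By (5.7) and (5.8) for $\varphi=\ell$, both equal $n/\mu+o_P(n)$. Hence $j_1/(2K)$ and $j_2/(2K)$ tend to $1/4$.

The incomplete piece at time $n$ contributes $o_P(\sqrt n)$ to the sums. In the admissible case, this follows from (5.6). In the finite case, take a union bound over the cell at which this piece begins. The probability that its sum of $|f|$ exceeds $M$ is at most
$$\mathrm E\big[\ell;\ \ell\le\sqrt n,\ \widetilde{|f|}>M\big]+o(1),$$
where the expectation refers to a trial piece. By (5.4), (5.5) and (T1), the upper limit of this bound tends to zero as $M\to\infty$.

Let $a_n(f)$ be the ratio of the averages of $\widetilde f$ and $\ell$ over the $\Gamma_i$. By (5.7), $a_n(f)\to\pi f$ uniformly in probability. The function $\widetilde f-a_n(f)\ell$ has average zero, and $\max_j|\Sigma_j(\ell)|=O_P(\sqrt n)$. With $\varphi_f=\widetilde f-\ell\,\pi f$, we therefore have, uniformly in $f$,

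$$\begin{aligned}n\{\mathbb P_n^{*1}f-a_n(f)\}&=\Sigma_{j_1}(\varphi_f)+o_P(\sqrt n),\\ n\{\mathbb P_n^{*2}f-a_n(f)\}&=\Sigma_{K+j_2}(\varphi_f)-\Sigma_K(\varphi_f)+o_P(\sqrt n).\end{aligned}$$

Since $|\pi f-\pi g|\le\rho(f,g)/\mu$, assertions (b) and (c) follow from (5.8) and (5.9). For $f$ in the linear span of $\mathcal F$, the limit of $D_n(f)$ given $\mathcal G$ is
$$\sqrt{4V(\varphi_f)/\mu}\,\{B^\circ(1/4)-B^\circ(3/4)+B^\circ(1/2)\}.$$
This has law $\mathcal N(0,2\sigma^2(f))$. The Cramér–Wold device gives (5.3), and hence (a). □

## 6. Proofs of an auxiliary lemma and the main results

**Lemma 6.1.** *Let $Y_n,Y_n'$ be i.i.d. finitely valued random elements of $\ell^\infty(\mathcal F)$, with each $Y_n(f)$ having median zero. If $Y_n-Y_n'\xrightarrow{d}\sqrt2\,\mathbb G$, then $Y_n\xrightarrow{d}\mathbb G$.*

**Proof.** The symmetrization inequality for medians makes the finite-dimensional distributions tight. By Cramér's decomposition theorem, applied to linear combinations, every limit point is Gaussian with the covariance of $\mathbb G$. Its coordinates have median zero, so it is centered.

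Fix $\epsilon\in(0,1/4)$. By equicontinuity and Fubini's theorem, there are $\gamma>0$ and nonrandom functions $y_n$ such that, for large $n$ and with probability at least $1-\epsilon$,
$$|Y_n(f)-Y_n(g)-\{y_n(f)-y_n(g)\}|\le\epsilon\qquad\text{whenever }\rho(f,g)<\gamma.$$
Let $g$ belong to a finite $\gamma$-net, let $\rho(f,g)<\gamma$, and put $\Delta=y_n(f)-y_n(g)$. Since $Y_n(f)$ has median zero,
$$P(Y_n(g)\le-\Delta+\epsilon)\ge\tfrac12-\epsilon,\qquad P(Y_n(g)\ge-\Delta-\epsilon)\ge\tfrac12-\epsilon.$$
The finitely many $Y_n(g)$ are asymptotically centered normal, with variances bounded independently of the net. Thus $|\Delta|\le c\epsilon$ for large $n$, uniformly in $f$. With probability at least $1-\epsilon$, the process $Y_n$ is therefore within $(c+1)\epsilon$ of its values on the net. This proves asymptotic tightness. □

**Proof of Theorem 3.1.** The finite-dimensional convergence of $\mathbb G_n$ follows from (5.2). The odd ideal pieces are i.i.d., as are the even ones. The invariance principle under (2.2) then gives equicontinuity; see van der Vaart and Wellner (1996), Theorems 2.5.2 and 2.12.1.

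Apply Theorem 5.1 with $\Phi_n=\Phi$ and constant $J$. Condition (T1) is trivial, and (T2) holds because $QR^2<\infty$. Condition (T3) holds because a Harris ergodic chain regenerates almost surely from *every* state, including any state to which a repeated draw has sent it.

We obtain the last assertion of (3.2), and also $D_n\xrightarrow{d^*}\sqrt2\,\mathbb G$. Every subsequence has a further subsequence along which this conditional convergence holds almost surely. Since $D_n$ is the difference of two conditionally independent copies of $\mathbb G_n^*$, Lemma 6.1 completes the proof. □

**Proof of Theorem 3.2.** The states are the finite strings $(e_1,\ldots,e_j)$ of numbers in $[0,1]$, including the empty string $z_0$, and the waiting states $B=\{1,2,\ldots\}$. A waiting state $k$ moves to $k-1$, where $0$ is identified with $z_0$. At a string of length $j$, an innovation $e$ acts as follows.

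- If $e$ already occurs in the string, move to the waiting state $L(j)$, where $L$ is chosen below.
- Otherwise, if $e\le h_j:=P(\tau=j+1\mid\tau>j)$, move to $z_0$.
- Otherwise, append $e$.

With uniform innovations, the first case has probability zero. The chain is Harris ergodic, its return time to $z_0$ is distributed as $\tau$, and $\pi(B)=0$.

Given the data, the bootstrap excursions from $z_0$ are i.i.d. The probability that an excursion reaches length $j$ tends almost surely to $P(\tau>j)$, and it then enters $B$ with probability $j/n$. Let $p_n(i)$ be the conditional probability that an excursion enters $B$ from a string of length at least $i$. This does not depend on $L$.

Since $\sum_jjP(\tau>j)=\infty$, we have $np_n(i)\to\infty$ for each $i$. Choose $i_n\to\infty$ so slowly that $np_n(i_n)\to\infty$ in probability. Then choose a nondecreasing $L$ with $L(i_n)\ge n$ for all $n$. An excursion of the type counted by $p_n(i_n)$ lasts beyond time $n$, so only $o_P(n)$ excursions begin by that time. Unconditionally, each spends an expected time of at most $\mathrm E\tau$ outside $B$. This proves (i).

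For (ii), let $f(e_1)=e_1-(1+h_0)/2$ on strings of length one, and let $f=0$ elsewhere. The true excursion sums are bounded, centered and nondegenerate, so $f\in\mathcal C$ and $\sigma^2(f)>0$. The bootstrap excursion sums are conditionally i.i.d. and bounded, with mean $O_P(n^{-1/2})$. There are $o_P(n)$ of them, so Kolmogorov's maximal inequality gives $\sqrt n\,\mathbb P_n^*f\to0$ in probability. The same then holds for its conditional median. □

**Proof of Theorem 3.3.** (i) *Deterministic parameters.* Let $\theta_n=\theta_0+O(n^{-1/2})$, with corresponding update function $\Phi_n$. Take $m=p+1$, $C=[-1,1]^m$ and $\nu$ uniform on $C$. The $m$-step density $q_n^{(m)}(z,z')$ is a product of transition densities, so (B1) gives (5.1) for large $n$.

From each fixed state, the joint density of finitely many stages and their regeneration indicators converges pointwise. Scheffé's theorem gives (T1), and also its analogue for each fixed starting state.

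For (T3), local boundedness of $G$ makes the path tight over any fixed number of stages, even with an overwritten innovation. One further ideal stage leads to a tight state whose conditional density is bounded on compact sets. From that state, the size of the remaining piece is tight, by the convergence for fixed starting states and dominated convergence. Since $H$ is locally bounded, (T3) follows.

For (T2), note that, given the path, regenerations occur independently with probabilities
$$\lambda_n(z,z')=\kappa\delta\,2^{-m}I(z,z'\in C)/q_n^{(m)}(z,z').$$
Let $\lambda$ be the corresponding function at $\theta_0$. For large $n$ we have $\lambda_n\ge\lambda/2$, so the regenerations can be thinned to have probabilities $\lambda/2$.

Let $A_n(M)=n^{-1}\sum\widetilde H^2I(\widetilde H>M)$, summed over the segments into which regenerations cut $Z_0,\ldots,Z_n$. Let $M_n\to\infty$. For the thinned regenerations, $A_n(M_n)$ is a randomized function of the path that does not involve $\theta_n$. It tends to zero in probability under $\theta_0$, since the pieces with constant $\kappa/2$ have square integrable sizes. By (B2), it also does so under $\theta_n$. As $u\mapsto u^2I(u>M)$ is superadditive, the same holds without thinning.

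If fewer than $n/(2\mu)$ pieces are complete at time $n$, then
$$n\le\sum_{k\le n/(2\mu)+1}(\ell(\Gamma_k)\wedge M)+nA_n(M).$$
For fixed $M$, the sum is at most $n/2+o_P(n)$, by (T1) and one-dependence. Letting $M\to\infty$ shows that this event has probability $o(1)$.

Consequently, the i.i.d. variables $Y_k=n^{-1}R(\Gamma_k)^2I(R(\Gamma_k)>M_n)$, for odd $k\le n/(2\mu)$, have sum $o_P(1)$. Then $\mathrm E\exp(-\sum Y_k)\to1$, which implies $n\,\mathrm E(Y_1\wedge1)\to0$. As $M_n\to\infty$ was arbitrary, this is (T2).

(ii) *Residuals.* Run the two bootstrap paths with parameter $\eta_h=\eta_0+h/\sqrt n$ and residuals $e_t(\eta_h)$. Let $T_n(h)$ be any one of
$$g(D_n)-\mathrm Eg(\sqrt2\,\mathbb G),\qquad 1\wedge\sup_{\rho(f,f')<\gamma_n}|D_n(f)-D_n(f')|,\qquad 1\wedge\sup_f|\mathbb P_n^{*1}f-\pi f|,$$
where $\gamma_n\to0$. For $J$ as in Theorem 5.1, put $\overline T_n(h)=\mathrm E[T_n(h)\mid\text{data},J]$.

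This is a function of $h$, $J$ and the residual vector. Along any bounded sequence $h_n$, it tends to zero in probability when that vector has law $F^{\otimes n}$, by step (i) and Theorem 5.1. Since $J$ is independent of the data, (B2) yields

$$\sup_{|h|\le M}\mathrm E|\overline T_n(h)|\to0\qquad\text{for every }M. \tag{6.1}$$

It remains to prove that $\overline T_n(\widehat h)\xrightarrow{P}0$ for $\widehat h=\sqrt n(\widehat\eta-\eta_0)$. Averaging over $J$ and applying Lemma 6.1 then gives (3.2) as before. Under (B3)(a), $\widehat h$ has boundedly many possible values in each ball, so (6.1) with constant $J$ suffices.

(iii) *Undiscretized estimators.* Assume (B3)(b). Cut $\{1,\ldots,n\}$ into consecutive windows of length $r$, and call a window *free* if none of its indices occurs in $\mathbf I$. The fraction of free windows tends to $e^{-8r}$ in probability.

Let $J$ be a uniformly chosen set of $\lfloor\alpha_0n\rfloor$ free windows, or the empty set if there are too few. Choose $\alpha_0>0$ so small that $P(J=\emptyset)\to0$ and $J$ has at most $e^{c_0n}$ values.

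The observations at positions $p+1,\ldots,r-p$ of a window affect only the residuals of that window. Given $J$, no residual from a window in $J$ is drawn. Hence *the function $\overline T_n(\cdot)$ does not depend on these inner observations*.

Select $d$ inner coordinates for which the Jacobian of $\Psi$ at $(x^0,\eta_0)$ is nonsingular. Take a small box $O$ around $x^0$. On $O$, the function $\Psi$ is injective in the selected coordinates, with Jacobian determinant bounded away from zero. This holds uniformly in the other coordinates and in $\eta$ near $\eta_0$.

Let $J_0$ be the set of windows in $J$ whose observations lie in $O$. The fraction of all windows with this property has a positive limit, by (A) and (B1). As $J$ is independent of the data and uniform given its size, $P(|J_0|\ge\alpha_1n)\to1$ for some $\alpha_1>0$.

Let $\mathcal H$ be generated by $J$, $J_0$ and all observations except the selected coordinates in the windows of $J_0$. Then $\overline T_n(\cdot)$ is $\mathcal H$-measurable. The likelihood factorizes over these windows, so the selected vectors are independent given $\mathcal H$. By (B1), their conditional densities are uniformly bounded. Thus, for $|h|\le M+1$, the sum $\sum_t\psi(Z_t,\eta_h)$ is conditionally a constant plus $|J_0|$ independent vectors with uniformly bounded densities.

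Bobkov and Chistyakov (2014) showed that a sum of $k$ independent vectors in $\mathbb R^d$, each with density at most $b$, has density at most $b(e/k)^{d/2}$. On $\{|J_0|\ge\alpha_1n\}$, the conditional density of $n^{-1/2}\sum_t\psi(Z_t,\eta_h)$ is therefore at most $c$.

Let $E_n$ be the event that $|J_0|\ge\alpha_1n$, $|\widehat h|\le M$, $\mathbb P_nL\le M$ and $\widehat\eta$ solves the estimating equations. The Lipschitz condition gives

$$P(E_n,|\widehat h-h|\le\epsilon\mid\mathcal H)\le I(|J_0|\ge\alpha_1n)\,P\Big(\Big|n^{-1/2}\sum_t\psi(Z_t,\eta_h)\Big|\le M\epsilon\Bigm|\mathcal H\Big)\le c(M\epsilon)^d.$$

So the conditional law of $\widehat h$, restricted to $E_n$, has a Lebesgue density bounded by $cM^d$. By (6.1),
$$\mathrm E\big[|\overline T_n(\widehat h)|;E_n\big]\le cM^d\int_{|h|\le M}\mathrm E|\overline T_n(h)|\,\mathrm dh\to0.$$
Finally, $\liminf_nP(E_n)\to1$ as $M\to\infty$. □

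**Proof of Theorem 4.1.** We treat both samples together. Let $\widehat F$ be the empirical distribution function of the $e_t(\widehat\eta)$. Let $(\theta_n,F_n,\vartheta_n)$ mean $(\theta_0,F,\widehat\theta)$ for the original sample and $(\widehat\theta,\widehat F,\widehat\theta^*)$ for the bootstrap sample. In step (i), $\mathbb P_n$, $\widetilde F$ and $U_n$ refer to the sample under consideration.

Write $1_x=I(\cdot\preceq x)$, allowing $x=\infty$, and $w_{v,\theta}=w(\cdot,v(\cdot),\theta)$. Put $h_n=\sqrt n(\vartheta_n-\theta_n)$, which is $O_P(1)$ by (C3), and

$$M_n(x,v)=\frac1{\sqrt n}\sum_t1_x(\mathbb X_{t-1})\big[I(X_t\le v(\mathbb X_{t-1}))-F_n(w_{v,\theta_n}(\mathbb X_{t-1}))\big].$$

By (C2), the bounded functions
$$f_{x,v,\theta}(x',y')=1_x(x')\,[I(y'\le v(x'))-F(w_{v,\theta}(x'))]$$
form an admissible class. So do the functions $1_x\,\phi(F(w_{v,\theta}))$ for each Lipschitz $\phi$. Theorems 3.1 and 3.3 apply to these classes jointly with $\{l_\theta\}$. On an admissible class, $\pi|f-g|\to0$ implies $\rho(f,g)\to0$ by dominated convergence. We thus have equicontinuity in $L^1(\pi)$.

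(i) *Linearization.* Call random functions $\zeta_n$ on $\mathbb R$ *regular* if they are uniformly $O_P(1)$ and asymptotically equicontinuous for the distance $|F(u)-F(u')|$. If $\zeta_n$ is regular and $\theta_n'\xrightarrow{P}\theta_0$, then, uniformly in $(x,v)$,

$$\mathbb P_n[1_x\zeta_n(w_{v,\theta_n'})]=\pi[1_x\zeta_n(w_{v,\theta_0})]+o_P(1). \tag{6.2}$$

To verify this, approximate $\zeta_n$ by a piecewise linear function of $F(u)$ with fixed knots. Then use the uniform law of large numbers and the bound $|F_\theta-F_{\theta_0}|\le H|\theta-\theta_0|$.

Suppose that $\sqrt n(F_n-F)$ is regular, and put $b(x,v)=\pi[1_x\dot F_{\theta_0}(v(\cdot)\mid\cdot)]$. Then, uniformly,

$$\sqrt n\,\mathbb P_n\big[1_x\{F_n(w_{v,\vartheta_n})-F_n(w_{v,\theta_n})\}\big]=h_n'b(x,v)+o_P(1). \tag{6.3}$$

Indeed, (6.2) allows us to replace $F_n$ by $F$. Let
$$\omega_\gamma(x)=\sup_{y,\ |\theta-\theta_0|\le\gamma}|\dot F_\theta(y\mid x)-\dot F_{\theta_0}(y\mid x)|\le2H(x).$$
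With probability tending to one, the Taylor remainder is at most $|h_n|\mathbb P_n\omega_\gamma$. Here $\mathbb P_n\omega_\gamma\to\pi\omega_\gamma$ in probability, and $\pi\omega_\gamma\to0$ as $\gamma\to0$. Moreover, each coordinate of $\dot F_{\theta_0}$ is within $\omega_\gamma$ of a difference quotient with step $\gamma$, to which the uniform law of large numbers applies. This proves (6.3).

Suppose also that $M_n$ is asymptotically tight and equicontinuous for the distance
$$\pi|1_x-1_{x'}|+\pi|F(w_{v,\theta_0})-F(w_{v',\theta_0})|.$$
The function $b$ is uniformly continuous for this distance, because $\dot F_{\theta_0}(y\mid x)$ is a dominated continuous function of $F_{\theta_0}(y\mid x)\in[0,1]$. The distance between $v_{\vartheta,u}$ and $v_{\theta_0,u'}$ is at most $|\vartheta-\theta_0|\,\pi H+|F(u)-F(u')|$.

Set $\Delta_n=M_n-h_n'b$. For $v=v_{\vartheta_n,u}$ we have $w_{v,\vartheta_n}\equiv u$. Hence (6.3) gives

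$$\sqrt n(\widetilde F-F_n)(u)=\Delta_n(\infty,v_{\theta_0,u})+o_P(1) \tag{6.4}$$

uniformly in $u$, and this process is regular. Insert (6.2)–(6.4) into the definition of $U_n$, identifying $y$ with the constant function. Uniformly in $(x,y)$,

$$U_n(x,y)=\Delta_n(x,y)-\int_{x'\preceq x}\Delta_n(\infty,v_{\theta_0,w(x',y,\theta_0)})\,\pi(\mathrm dx')+o_P(1). \tag{6.5}$$

(ii) *The original sample.* Here $F_n=F$, $M_n(x,v)=\mathbb G_nf_{x,v,\theta_0}$ and $h_n=\mathbb G_nl_{\theta_0}+o_P(1)$. Thus (6.5) expresses $U_n$, up to $o_P(1)$, as a fixed bounded linear image of $\mathbb G_n$. Let $U$ be the image of $\mathbb G$.

Since $\widehat F(u)=\widetilde F(\widehat c_1+\widehat c_2u)$, relation (6.4) and the density condition in (C1) show that $\sqrt n(\widehat F-F)$ is regular.

(iii) *The bootstrap sample.* By (6.2) and Theorem 3.3, uniformly in $(x,v)$,
$$M_n(x,v)=\mathbb G_n^*f_{x,v,\theta_0}+r_n(x,v)+o_P(1),$$
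where $r_n$ depends only on the data. Given the data, $M_n(x,v)$ is a martingale sum with mean zero and variance at most one.

Pass to a subsequence along which the conditional convergences hold almost surely, and take any indices $(x_n,v_n)$. The variables $M_n(x_n,v_n)$ are uniformly integrable and centered. All limit laws of $M_n(x_n,v_n)-r_n(x_n,v_n)$ are centered normal. Hence $r_n(x_n,v_n)\to0$, and so $\sup|r_n|=o_P(1)$.

The same argument gives $h_n=\mathbb G_n^*l_{\theta_0}+o_P(1)$. One first stops the martingale in (C3) before its normalized conditional variance exceeds the constant given there, which changes it with probability $o(1)$.

Step (i) now shows that $U_n^*$ is, up to $o_P(1)$, the same linear image of $\mathbb G_n^*$. Thus $U_n^*\xrightarrow{d^*}U$. If $U\not\equiv0$, the distribution function of $\sup|U|$ is continuous and strictly increasing on $[0,\infty)$; see Tsirel'son (1975). The assertion about the level follows. □
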